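# Gaussian Affinity Matrices Always Have a Multiplicative Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering by randomized subspace iteration is fast when the $k$th eigenvalue of the affinity matrix is a constant factor larger than the eigenvalues that the sketch leaves out. This gap is normally an assumption on the data. We prove that Gaussian affinities supply it automatically, a sublinear number of places later. For any points in $\mathbb R^d$ lying within $R\ge1$ bandwidths of a center, every positive eigenvalue satisfies $\lambda_{k+\ell}\le\lambda_k/2$ with $\ell=O_d(R^d+Rk^{1-1/d})$. More generally, we bound $\lambda_l/\lambda_k$ by a function of $l^{1/d}-k^{1/d}$ that is optimal up to constants in the exponent. The term $R^d$ and the exponent $1-1/d$ cannot be improved. Consequently, subspace iteration with this much oversampling converges at a rate independent of the data. The proof combines an analytic counterpart of Macaulay's bound on Hilbert functions with a sum rule for the eigenvectors.

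## 1 Introduction

Place three identical clouds of points at the corners of an equilateral triangle, move one of them slightly, and ask for two clusters. The second and third eigenvalues of the normalized affinity matrix almost tie. Subspace iteration with two columns can then be arbitrarily slow.

Gittens, Kambadur and Boutsidis [8] analyze spectral clustering by subspace iteration with exactly $k$ Gaussian columns. Their iteration count is governed by the ratio of the $k$th to the $(k+1)$th singular value, which they call the multiplicative gap, and they ask whether more columns would help. In the example, one more column does. For a general matrix no amount of oversampling is safe, because every later eigenvalue may be close to the $k$th.

The matrix in [8], however, is built from a Gaussian kernel on points of $\mathbb R^d$. This suggests a question about the matrix itself:

*How many eigenvalues of a Gaussian affinity matrix can nearly tie with the $k$th?*

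Known decay bounds do not answer this. They compare $\lambda_l$ with the top of the spectrum, whereas $\lambda_k$ can be arbitrarily small, for example when the data have clusters at many scales.

We show that, for fixed dimension and fixed ratio of diameter to bandwidth, the worst case has order $k^{1-1/d}$. The bound does not involve the number of points, their separation, their distribution, or the size of $\lambda_k$.

## 2 Spectral clustering and the multiplicative gap

Given $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and $\sigma>0$, put
$$\mathbf K_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2/\sigma},\qquad \mathbf W=\mathbf K-\mathbf I,\qquad \mathbf D=\operatorname{diag}(\mathbf W\mathbf 1).$$
The normalized affinity matrices without and with self-loops are
$$\tilde{\mathbf W}=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2},\qquad \tilde{\mathbf K}=(\mathbf D+\mathbf I)^{-1/2}\mathbf K(\mathbf D+\mathbf I)^{-1/2}.$$
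The first is the one used in [8, 17]. Exact spectral clustering collects the top $k$ eigenvectors in $\mathbf Y\in\mathbb R^{n\times k}$ and runs $k$-means on its rows.

We say that the data have *radius $R$* if they lie in a ball of radius $R\sqrt{\sigma/2}$. To handle the degrees, we allow arbitrary diagonal scalings.

**Definition 1.** *The class $\mathcal G(d,R)$ consists of the matrices, of any size, of the form*
$$\mathbf A_{ij}=w_iw_j\,e^{-\|\mathbf y_i-\mathbf y_j\|^2/2},\qquad w_i>0,\quad \mathbf y_i\in\mathbb R^d,\quad\|\mathbf y_i\|\le R.$$

This class is closed under multiplication by positive scalars. It contains $\mathbf K$ and $\tilde{\mathbf K}$ when the data have radius $R$.

Eigenvalues are listed in decreasing order. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences.

## 3 Main result

The algorithm below is that of [8], with extra columns and a Rayleigh–Ritz step. Let $\mathbf M$ be $\tilde{\mathbf K}$ or $\tilde{\mathbf W}$, for data of radius $R\ge1$.

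**Oversampled Spectral Clustering:**

1. Set $L=\lceil(k^{1/d}+CR)^d\rceil+2$. If $L>n$, use the exact algorithm.
2. Draw $\mathbf S\in\mathbb R^{n\times L}$ with independent standard Gaussian entries.
3. Compute an orthonormal basis $\mathbf V$ of the range of $\mathbf M^{2p+1}\mathbf S$.
4. Let $\tilde{\mathbf Y}$ be $\mathbf V$ times the top $k$ eigenvectors of $\mathbf V^T\mathbf M\mathbf V$.
5. Run $k$-means on the rows of $\tilde{\mathbf Y}$.

### 3.1 Running time

Steps 2–4 take $O(n^2L(p+1))$ operations, where $L=k+O_d(R^d+Rk^{1-1/d})$. Let $\gamma=1-\lambda_{k+1}/\lambda_k$. For small $\gamma$, the bound of [8] requires on the order of $\gamma^{-1}\ln n$ iterations. Corollary 3 requires a number logarithmic in $1/\gamma$, and for $\tilde{\mathbf K}$ this number is independent of $n$.

### 3.2 Eigenvalue and approximation bounds

**Theorem 2.** *Let $R\ge1$. Let $\mathbf M$ belong to $\mathcal G(d,R)$, or let $\mathbf M=\tilde{\mathbf W}$ for data of radius $R$. Suppose $k<l\le n$ and $\lambda_k(\mathbf M)>0$, and put*
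$$g=l^{1/d}-k^{1/d}.$$

*(a) If $g\ge CR$, then*
$$\lambda_l(\mathbf M)\le\left(1+\frac g{R^2}\right)^{-cg}\lambda_k(\mathbf M).$$

*(b) If $d\ge2$, $k\ge CR^{8d}$ and $g\ge C$, then*
$$\lambda_l(\mathbf M)\le l^{-cg}\,\lambda_k(\mathbf M).$$

By (a), the spectrum halves within $O_d(R^d+Rk^{1-1/d})$ places after the $k$th. By (b), far enough down the spectrum $O_d(k^{1-1/d})$ places suffice, and the drop is then polynomial in $k$. Section 8 shows that the term $R^d$, the exponent $1-1/d$ and both decay rates are optimal.

**Corollary 3.** *Let $\varepsilon,\delta\in(0,1)$ and $\mathbf M=\tilde{\mathbf K}$, and suppose $\lambda_k>\lambda_{k+1}$. If*
$$p\ge\frac12\log_2\frac{CL}{\varepsilon\delta\gamma},$$
*then with probability at least $1-\delta$ there is an orthogonal matrix $\mathbf Q$ with $\|\mathbf Y-\tilde{\mathbf Y}\mathbf Q\|_2\le\varepsilon$. The same holds for $\mathbf M=\tilde{\mathbf W}$, with $n$ in place of $L$ in the logarithm, provided $\lambda_k\ge2/\min_i\mathbf D_{ii}$.*

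The last condition controls the negative eigenvalues created by deleting the diagonal.

We prove Theorem 2 through the *effective dimension* of a positive semidefinite matrix,
$$\nu(\mathbf A)=\operatorname{Tr}\phi(\mathbf A),\qquad \phi(x)=\frac x{1+x}.$$
This is a smoothed count of the eigenvalues above $1$. One of the inequalities behind the proof has no unspecified constants in any dimension.

**Theorem 4.** *Let $R>0$ and $\mathbf A\in\mathcal G(d,R)$. For all integers $r\ge0$ and $q\ge1$,*
$$\nu(\mathbf A)\le\binom{r+d}d\quad\Longrightarrow\quad\nu\!\left(\frac{q!}{R^{2q}}\,\mathbf A\right)\le\binom{r+q+d}d.$$

## 4 Related work

**Randomized subspace iteration.** Oversampling is known to replace $\sigma_{k+1}/\sigma_k$ by quantities involving later singular values [10, 9, 18]. Wang and Townsend [19] give a recent refinement. These analyses treat the ratios as input parameters, and Theorem 2 bounds them. Gap-free guarantees such as [16] concern low-rank approximation and do not control the distance to $\mathbf Y$. The power-method clustering algorithm of [15] assumes a gap.

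**Absolute decay.** Belkin [6] proves $\lambda_l\le Ce^{-cl^{1/d}}$ for smooth radial kernels, uniformly over probability measures on a fixed domain. Worst-case effective dimensions are bounded by Avron et al. [3] and by Janz, Akhavan and Tsybakov [13]. The case $k=1$ of Theorem 2(a) is essentially known, and its rate is that of optimal polynomial approximation of the exponential [1]. What is new is that the same decay restarts at every index. Deducing this from absolute bounds would require a lower bound on $\lambda_k$, and there is none.

**Relative decay.** The closest result in form is due to Beckermann and Townsend [5]. They prove $\sigma_{k+\rho q}\le Z_q\sigma_k$ for matrices of displacement rank $\rho$, where $Z_q$ is a Zolotarev number. Our argument for $d=1$ uses the same principle, with a polynomial multiplier. For $d\ge2$, Theorem 12 shows that no index shift independent of $k$ can work, so a different argument is needed.

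**The flat limit.** For a fixed point set and $\sigma\to\infty$, the eigenvalues split into groups indexed by polynomial degree [20, 4]. Macaulay's theorem [14] restricts how the dimensions of the corresponding polynomial spaces grow. Theorem 4 is a counterpart of that restriction at every bandwidth, uniformly in the points and weights.

**Tools.** The normalized derivatives in Section 7.1 are closely related to the $d$-shift studied by Arveson [2]. Section 7.2 uses a commutator sum rule, in the spirit of the universal eigenvalue inequalities of Harrell and Stubbe [11]. Lemma 5 is a standard uncertainty principle for orthonormal families; compare [12].

## 5 Preliminaries

Write
$$\Psi(t)=t\ln(1+t/R^2),\qquad h_j=\binom{j+d-1}{d-1},\qquad H_j=\sum_{i=0}^jh_i=\binom{j+d}d.$$
Monotonicity and concavity of the logarithm give $\theta\Psi(t)\le\Psi(\theta t)\le\theta^2\Psi(t)$ for $\theta\ge1$. Also $\Psi(R)\ge\ln2$ when $R\ge1$. We will use
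$$\frac{(j+1)^d}{d!}\le H_j\le\frac{(j+d)^d}{d!},\qquad H_j\le(j+1)^d.\tag{1}$$

The function $\phi$ is operator monotone. By interlacing, adding a positive semidefinite matrix of rank $\rho$ increases $\nu$ by at most $\rho$.

### 5.1 Fock space

Let $\mathcal F$ be the Hilbert space of entire functions on $\mathbb C^d$ with norm $\|f\|^2=\pi^{-d}\int|f|^2e^{-|z|^2}$; see [7]. The monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. The homogeneous polynomials of degree $j$ form a subspace $\mathcal F_j$ of dimension $h_j$, with projector $\Pi_j$.

For $\mu=1,\dots,d$, multiplication by $z_\mu$ is adjoint to $\partial_\mu$, and $\partial_\mu z_\mu-z_\mu\partial_\mu=1$. We apply these unbounded operators only to finite sums of polynomials times exponentials.

For $\mathbf A\in\mathcal G(d,R)$, put $\hat w_i=w_ie^{-\|\mathbf y_i\|^2/2}$ and define $\Phi:\mathbb C^n\to\mathcal F$ by
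$$\Phi\mathbf v=\sum_i v_i\hat w_i\,e^{\mathbf y_i\cdot z}.$$
Let $\mathbf X_\mu$ be the diagonal matrix of the $\mu$th coordinates of the points. Then
$$\Phi^*\Phi=\mathbf A,\qquad(\Phi^*f)_i=\hat w_if(\mathbf y_i),\qquad\partial_\mu\Phi=\Phi\mathbf X_\mu,\qquad\sum_\mu\mathbf X_\mu^2\preceq R^2\mathbf I.\tag{2}$$

Merging coincident points, and adding their squared weights, preserves the nonzero eigenvalues. We may therefore assume that $\mathbf A$ is positive definite.

Define $\xi^\pm(f)=\sum_\mu\|(z_\mu\pm\partial_\mu)f\|^2$.

**Lemma 5.** *Let $\psi_1,\dots,\psi_n$ be orthonormal, let $\kappa_j\in[0,1]$, and put $m=\sum_j\kappa_j$ and $E^\pm=\sum_j\kappa_j\xi^\pm(\psi_j)$. Then $4E^+E^-\ge m^{2+2/d}$.*

*Proof.* Fix $\theta>0$. The Bargmann transform identifies the form $\theta\xi^++\theta^{-1}\xi^-$ with that of the harmonic oscillator $2\theta|x|^2-2\theta^{-1}\Delta$ on $L^2(\mathbb R^d)$. Its eigenvalues are $4j+2d$, with multiplicities $h_j$. By (1), the $i$th smallest is at least $2i^{1/d}$.

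In the oscillator's eigenbasis, the diagonal entries of $\sum_j\kappa_j\psi_j\psi_j^*$ lie in $[0,1]$ and sum to $m$. Hence
$$\theta E^++\theta^{-1}E^-\ge\int_0^m2t^{1/d}\,dt\ge m^{1+1/d}.$$
Minimize over $\theta$. ∎

### 5.2 Gaussian sketches

**Lemma 6** ([10, Theorem 10.5 and Proposition 8.6]). *Let $\mathbf N\in\mathbb R^{n\times n}$ and $2\le r\le n-2$. Let $\mathbf S\in\mathbb R^{n\times(r+2)}$ be standard Gaussian, and let $\mathbf P$ project onto the range of $\mathbf N\mathbf S$. Then*
$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf N\|_F\le\Big((r+1)\sum_{j>r}\sigma_j(\mathbf N)^2\Big)^{1/2}.$$
*Moreover, $\|\mathbf P'\mathbf M\|_2\le\|\mathbf P'\mathbf M^{2p+1}\|_2^{1/(2p+1)}$ for every orthogonal projector $\mathbf P'$ and symmetric matrix $\mathbf M$.*

## 6 Proofs of Theorem 2 and Corollary 3

We need two inequalities, both proved in Section 7. In them, $R\ge1$, $\mathbf A\in\mathcal G(d,R)$, $s\ge0$, and
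$$a=\nu(\mathbf A)^{1/d},\qquad b=\nu(e^s\mathbf A)^{1/d},\qquad m=b^d-a^d.$$

**Lemma 7.** *For every integer $q\ge1$,*
$$b^d\le(a+q+d)^d+\big(4R^2e^{s/q}\big)^d.$$

**Lemma 8.** *We have $m^{2+2/d}\le4dsb^d\,\big(dsb^d+4R^2m\big)$.*

Since $b^d-x^d\ge(b-x)b^{d-1}$ for $0\le x\le b$, Lemma 7 implies
$$b-a\le q+d+\frac{(4R^2e^{s/q})^d}{b^{d-1}}.\tag{3}$$
This is useful when $b$ is large. Lemma 8 covers the remaining range.

**Lemma 9.** *If $d\ge2$, $t\ge R$ and $0\le s\le\Psi(t)$, then $b-a\le C_0t$, where $C_0=8^d+d+2$.*

*Proof.* Take $q=\lceil t\rceil$. Then $q+d\le(d+2)t$ and $4R^2e^{s/q}\le4(R^2+t)$.

If $t\ge R^2$, Lemma 7 gives $b\le a+q+d+8t$.

If $t<R^2$ and $b\ge R^4/t$, then $b\ge R^2$. The last term of (3) is then at most
$$8^dR^{2d}/b^{d-1}\le8^dR^4/b\le8^dt.$$

Finally, suppose $t<R^2$ and $b<R^4/t$. We may assume $b-a\ge t$. From $s\le t^2/R^2$ and $m\ge(b-a)b^{d-1}$ we obtain
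$$sb^d\le R^2tb^{d-1}\le R^2m.$$
Lemma 8 now gives
$$m^{1+2/d}\le4d(d+4)\,sR^2b^d\le4d(d+4)\,t^2b^d.$$
On the other hand, $1+2/d\le2$, so
$$m^{1+2/d}\ge\Big(\frac{b-a}b\Big)^{1+2/d}b^{d+2}\ge(b-a)^2b^d.$$
Thus $b-a\le2(d+2)t$. ∎

The next lemma converts effective dimensions into indices.

**Lemma 10.** *Suppose $\lambda_k(\mathbf A)=1$ and $\nu(2\mathbf A)^{1/d}\le a+u$, where $a=\nu(\mathbf A)^{1/d}$. Then $|a-k^{1/d}|\le C_1u$, where $C_1=3d\,2^d$.*

*Proof.* The difference
$$\phi(2x)-\phi(x)=\frac{x}{(1+x)(1+2x)}$$
is at least $\phi(x)/3$ for $x\le1$, and at least $(1-\phi(x))/3$ for $x\ge1$. Therefore
$$|a^d-k|\le\sum_{j\le k}(1-\phi(\lambda_j))+\sum_{j>k}\phi(\lambda_j)\le3\big((a+u)^d-a^d\big).$$
If $a\ge u$, the right side is at most $3du(2a)^{d-1}$, and the left side is at least $|a-k^{1/d}|\,a^{d-1}$. If $a<u$, then $k\le3(2u)^d$, so both $a$ and $k^{1/d}$ lie in $[0,6u]$. ∎

### 6.1 Dimension at least two

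Let $\mathbf A\in\mathcal G(d,R)$ and put $a_j=\nu(\mathbf A/\lambda_j)^{1/d}$. Lemma 9 with $t=R$ and $s=\ln2$, followed by Lemma 10, gives
$$|a_j-j^{1/d}|\le C_0C_1R\qquad\text{for every }j.\tag{4}$$

*Part (a).* Let $C_2=4C_0C_1$, assume $g\ge C_2R$, and set $t=g/C_2$. If $\ln(\lambda_k/\lambda_l)\le\Psi(t)$, then Lemma 9 gives $a_l-a_k\le C_0t$. Together with (4), this yields $g\le3C_0C_1t<g$, a contradiction. Hence
$$\ln(\lambda_k/\lambda_l)>\Psi(g/C_2)\ge\Psi(g)/C_2^2.$$

*Part (b).* If $b\ge256R^8$ and $e^s\le b^{q/4}$, then $4R^2e^{s/q}\le\sqrt b$. In that case (3) gives
$$b-a\le q+d+1.\tag{5}$$

For $j\ge k\ge CR^{8d}$, (4) shows that $a_j\ge j^{1/d}/2\ge256R^8$. Apply (5) to $\mathbf A/\lambda_j$ with $e^s=2$ and $q=1$. Lemma 10 then improves (4) to
$$|a_j-j^{1/d}|\le C_1(d+2).$$

Now take $q=\lceil g/2\rceil$. If $\lambda_k/\lambda_l\le a_l^{q/4}$, then (5), applied to $\mathbf A/\lambda_k$ with $e^s=\lambda_k/\lambda_l$, gives
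$$g\le g/2+(2C_1+1)(d+2).$$
This is false for $g\ge C$. Hence $\lambda_k/\lambda_l>a_l^{g/8}\ge l^{g/(16d)}$.

### 6.2 Dimension one

Here $g=l-k$ is an integer. Let $T_g$ be the Chebyshev polynomial of degree $g$. We claim that every polynomial $f$ satisfies
$$\|T_g(z/R)f\|^2\ge\tau\|f\|^2,\qquad\tau=\tfrac14e^{-\Psi(g)/16}\sinh^2\big(\Psi(g)/16\big).\tag{6}$$

Normalize $\|f\|=1$ and let $z$ have density $\pi^{-1}|f|^2e^{-|z|^2}$. If $f$ is the Bargmann transform of $F$, then for $z=x+iy$,
$$|f(z)|e^{-|z|^2/2}=\pi^{-1/4}\left|\int F(u)\,e^{-(u-\sqrt2x)^2/2}e^{i\sqrt2uy}\,du\right|.$$
By Plancherel's theorem in $y$, the law of $\operatorname{Re}z$ is a mixture of normal laws of variance $1/4$. Replacing $f(z)$ by $f(iz)$ gives the same conclusion for $\operatorname{Im}z$. The centered normal has the smallest two-sided tails among its translates, so
$$\mathbb P\{|\operatorname{Im}z|\ge t\}\ge\mathbb P\{|N(0,1)|\ge2t\}\ge\tfrac14e^{-4t^2}.$$

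Write $z/R=\cosh(u+i\theta)$ with $u\ge0$. Then $|\operatorname{Im}z|/R\le\sinh u$ and $|T_g(z/R)|\ge\sinh(gu)$. On the event above, therefore,
$$|T_g(z/R)|\ge\sinh\big(g\ln(1+t/R)\big).$$
Choose $t=\sqrt{\Psi(g)}/8$ and put $v=g/R^2$. We have
$$8t/R=\sqrt{v\ln(1+v)}\ge v/\sqrt{1+v}\ge\sqrt{1+v}-1.$$
By concavity, $g\ln(1+t/R)\ge\Psi(g)/16$. This proves (6).

Let $\lambda_j^{(N)}$ be the eigenvalues of the form $\|\Phi^*f\|^2$ on the polynomials of degree at most $N$. They tend to $\lambda_j(\mathbf A)$ as $N\to\infty$. Choose a subspace of codimension $k-1$ on which the form is at most $\lambda_k^{(N)}\|f\|^2$, and multiply it by $T_g(z/R)$. The image has codimension $k-1+g$ among the polynomials of degree at most $N+g$.

The multiplication does not increase the form, since $|T_g(y_i/R)|\le1$. By (6) and the min–max principle, $\lambda_l^{(N+g)}\le\lambda_k^{(N)}/\tau$. For $g\ge CR$ we have $\Psi(g)\ge C\ln2$, and hence $\tau\ge e^{\Psi(g)/32}$ if $C$ is large. Letting $N\to\infty$ proves (a).

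### 6.3 The zero diagonal

Let $\theta=\lambda_k(\tilde{\mathbf W})>0$, and define
$$\mathbf A=(\mathbf I+\theta\mathbf D)^{-1/2}\,\mathbf K\,(\mathbf I+\theta\mathbf D)^{-1/2}\in\mathcal G(d,R).$$
Both $\tilde{\mathbf W}-\theta\mathbf I$ and $\mathbf A-\mathbf I$ are congruent to $\mathbf K-\mathbf I-\theta\mathbf D$. By Sylvester's law of inertia, $\lambda_k(\mathbf A)=1$.

We have shown that $\lambda_l(\mathbf A)\le\beta$, where $\beta\le1$ is the factor in (a) or (b). So the right side of
$$\mathbf W-\beta\theta\mathbf D\preceq\mathbf K-\beta(\mathbf I+\theta\mathbf D)$$
has fewer than $l$ positive eigenvalues. The same then holds for the left side, which means $\lambda_l(\tilde{\mathbf W})\le\beta\theta$. This completes the proof of Theorem 2. ∎

### 6.4 Proof of Corollary 3

Let $t=CR$ be as in step 1 of the algorithm, and put $r=L-2$. For $C$ large and every integer $i\ge1$, Theorem 2(a) gives $\lambda_j\le2^{-i}\lambda_k$ whenever
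$$it\le j^{1/d}-k^{1/d}<(i+1)t.$$
At most $(i+1)^dr$ indices lie in this range. Hence
$$\sum_{j>r,\ \lambda_j>0}(\lambda_j/\lambda_k)^{4p+2}\le Cr\,2^{-(4p+2)}.$$
The matrix $\tilde{\mathbf K}$ has no negative eigenvalues. Since $\tilde{\mathbf W}\succeq-\mathbf D^{-1}$, those of $\tilde{\mathbf W}$ contribute at most $n2^{-(4p+2)}$ under our hypothesis.

Put $\mathbf P=\mathbf V\mathbf V^T$ and $\eta=\|(\mathbf I-\mathbf P)\mathbf M^{2p+1}\|_F/\lambda_k^{2p+1}$. By Lemma 6 and Markov's inequality, $\eta\le\varepsilon\gamma/5$ with probability at least $1-\delta$. Since $\gamma\le3/2$, on this event $\eta\le1$, and
$$\|(\mathbf I-\mathbf P)\mathbf Y\|_2\le\eta,\qquad\|(\mathbf I-\mathbf P)\mathbf M\|_2\le\lambda_k.$$

Let $\mathbf Z$ contain the Ritz vectors not selected in step 4, and let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Then
$$(\mathbf Z^T\mathbf Y)\boldsymbol\Lambda-(\mathbf Z^T\mathbf M\mathbf Z)(\mathbf Z^T\mathbf Y)=\mathbf Z^T\mathbf M(\mathbf I-\mathbf P)\mathbf Y.$$
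The right side has norm at most $\lambda_k\eta$. By interlacing, $\mathbf Z^T\mathbf M\mathbf Z\preceq\lambda_{k+1}\mathbf I$, so this Sylvester equation gives $\|\mathbf Z^T\mathbf Y\|_2\le\eta/\gamma$. Taking $\mathbf Q$ to be the polar factor of $\tilde{\mathbf Y}^T\mathbf Y$,
$$\|\mathbf Y-\tilde{\mathbf Y}\mathbf Q\|_2\le\sqrt2\,\|(\mathbf I-\tilde{\mathbf Y}\tilde{\mathbf Y}^T)\mathbf Y\|_2\le\sqrt2\,\eta\,(1+1/\gamma)\le\varepsilon.\qquad∎$$

## 7 Analysis of the effective dimension

### 7.1 Proofs of Theorem 4 and Lemma 7

By (2), differentiation preserves the range of $\Phi$. Counting the $d^q$ derivatives of order $q$ separately would lose a factor $d^q$. We avoid that loss by projecting onto the tuples that are derivatives of a single function.

**Lemma 11.** *Let $R>0$, $\mathbf A\in\mathcal G(d,R)$ and $\nu(\mathbf A)\le H_r$. For integers $u\ge q\ge1$, put $\tau=R^{-2q}\,u!/(u-q)!$. Then*
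$$\nu(\tau\mathbf A)\le H_{r+q}+H_{u-1}-H_{q-1}.$$

*Proof.* Let $Gf$ be the tuple of derivatives $\partial_{\mu_1}\cdots\partial_{\mu_q}f$, indexed by $\boldsymbol\mu\in\{1,\dots,d\}^q$. By Euler's identity, $G^*G$ acts on $\mathcal F_j$ as the scalar $j!/(j-q)!$ for $j\ge q$, and as zero for $j<q$.

Let $U=(U_{\boldsymbol\mu})$ equal $\sqrt{(j-q)!/j!}\;G$ on $\mathcal F_j$ for $j\ge q$, and zero on lower degrees. Then $U$ is a partial isometry whose range contains that of $G$. On $\mathcal F_j$ we have $\sum_\mu\partial_\mu z_\mu=j+d$. Applying this $q$ times shows that $\sum_{\boldsymbol\mu}U_{\boldsymbol\mu}U_{\boldsymbol\mu}^*$ acts on $\mathcal F_j$ as
$$\theta_j=\prod_{i=0}^{q-1}\frac{j+d+i}{j+1+i}=\frac{h_{j+q}}{h_j}.$$
The sequence $\theta_j$ is nonincreasing.

Put $\Phi_1=R^{-q}G\Phi$. By (2), $\Phi_1=(I\otimes\Phi)\mathcal X$, where $\mathcal X$ stacks the matrices $R^{-q}\mathbf X_{\mu_1}\cdots\mathbf X_{\mu_q}$. Since
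$$\mathcal X^*\mathcal X=\operatorname{diag}\big(\|\mathbf y_i\|^{2q}/R^{2q}\big)\preceq\mathbf I,$$
we have $\Phi_1\Phi_1^*\preceq I\otimes\Phi\Phi^*$.

Both of these operators have finite rank, and the range of the first lies in that of $U$. Operator monotonicity gives
$$\nu(\Phi_1^*\Phi_1)=\operatorname{Tr}\big(UU^*\phi(\Phi_1\Phi_1^*)\big)\le\operatorname{Tr}\big(UU^*(I\otimes\phi(\Phi\Phi^*))\big)=\sum_j\theta_jm_j,$$
where $m_j=\operatorname{Tr}(\Pi_j\phi(\Phi\Phi^*))$.

We know that $0\le m_j\le h_j$ and $\sum_jm_j=\nu(\mathbf A)\le H_r$. Under these constraints, the last sum is largest when the degrees $0,\dots,r$ are full. Therefore
$$\nu(\Phi_1^*\Phi_1)\le\sum_{j=0}^rh_{j+q}=H_{r+q}-H_{q-1}.$$

Finally, $R^{-2q}G^*G\ge\tau$ on all degrees $j\ge u$. Hence
$$\tau\mathbf A\preceq\Phi_1^*\Phi_1+\tau\,\Phi^*\Big(\sum_{j<u}\Pi_j\Big)\Phi.$$
The last term has rank at most $H_{u-1}$, and the lemma follows. ∎

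Theorem 4 is the case $u=q$.

For Lemma 7, take
$$r=\lfloor(d!)^{1/d}a\rfloor,\qquad u=\max\{q,\lceil eR^2e^{s/q}\rceil\}.$$
By (1), $\nu(\mathbf A)\le H_r$ and $H_{r+q}\le(a+q+d)^d$. Also
$$u!/(u-q)!\ge(u!)^{q/u}\ge(u/e)^q,$$
so $\tau\ge e^s$. If $u=q$, the term $H_{u-1}-H_{q-1}$ vanishes. Otherwise it is at most $u^d\le(4R^2e^{s/q})^d$. ∎

### 7.2 Proof of Lemma 8

Let $\mathbf v_j$ be real orthonormal eigenvectors of $\mathbf A$. The functions $\psi_j=\Phi\mathbf v_j/\sqrt{\lambda_j}$ are orthonormal, and they are unchanged when $\mathbf A$ is multiplied by a positive scalar. By (2),
$$\partial_\mu\psi_j=\sum_i(\mathbf v_i^T\mathbf X_\mu\mathbf v_j)\sqrt{\lambda_i/\lambda_j}\;\psi_i.\tag{7}$$
Put $\omega_{ij}=\sum_\mu(\mathbf v_i^T\mathbf X_\mu\mathbf v_j)^2$. This array is symmetric, and $\sum_i\omega_{ij}\le R^2$.

The commutation relation gives
$$\|(z_\mu\pm\partial_\mu)f\|^2=\|f\|^2+2\|\partial_\mu f\|^2\pm2\operatorname{Re}\langle f,\partial_\mu^2f\rangle.$$
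Writing $\xi_j^\pm=\xi^\pm(\psi_j)$ and using (7), we obtain
$$\xi_j^\pm=d+2\sum_i\omega_{ij}\Big(\frac{\lambda_i}{\lambda_j}\pm1\Big),\qquad\text{so}\qquad\xi_j^+\le\xi_j^-+4R^2.\tag{8}$$
Equation (7) also gives
$$\beta_{ij}:=\sum_\mu|\langle\psi_i,(z_\mu-\partial_\mu)\psi_j\rangle|^2=\omega_{ij}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.$$
By Bessel's inequality, $\sum_i\beta_{ij}\le\xi_j^-$.

Let $\phi_j=\phi(\lambda_j)$. Using (8) and symmetrizing in $i,j$,
$$\sum_j\phi_j\xi_j^-=d\,\nu(\mathbf A)+2\sum_{i,j}\omega_{ij}\frac{\lambda_i-\lambda_j}{1+\lambda_j}=d\,\nu(\mathbf A)+\sum_{i,j}\phi_i\phi_j\beta_{ij}.$$
Since $\phi_i\phi_j\le(\phi_i^2+\phi_j^2)/2$, the last sum is at most $\sum_j\phi_j^2\xi_j^-$. Thus
$$\sum_j\phi_j(1-\phi_j)\,\xi_j^-\le d\,\nu(\mathbf A).\tag{9}$$

Apply (9) to $e^t\mathbf A$ and integrate over $0\le t\le s$, noting that $\frac{\mathrm d}{\mathrm dt}\phi(e^t\lambda)=\phi(e^t\lambda)(1-\phi(e^t\lambda))$. The weights $\kappa_j=\phi(e^s\lambda_j)-\phi(\lambda_j)$ lie in $[0,1]$ and sum to $m$. In the notation of Lemma 5, the integrated inequality and (8) give
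$$E^-\le dsb^d,\qquad E^+\le dsb^d+4R^2m.$$
Lemma 5 finishes the proof. ∎

## 8 Extremal examples

**Theorem 12.** *Let $R\ge1$. Each of the following occurs for a member of $\mathcal G(d,R)$, and also for the matrix $\tilde{\mathbf W}$ of some data of radius $R$.*

*(a) $\lambda_l\ge0.9\,\lambda_1$ for all $l\le cR^d$.*

*(b) For any prescribed $l$, $\lambda_l\ge c\,e^{-C\Psi(l^{1/d})}\lambda_1$.*

*(c) For any prescribed $j\ge1$ and $\varepsilon>0$, $\lambda_l\ge(1-\varepsilon)\lambda_k$ and $\lambda_k>0$, where $k=H_{j-1}+1$ and $l=H_j$. Here $l-k+1=h_j\ge ck^{1-1/d}$.*

*Proof.* Put $\rho=R/\sqrt d$. The $d$th Kronecker power of a member of $\mathcal G(1,\rho)$ belongs to $\mathcal G(d,R)$, so we construct matrices on the line.

(a) Use unit weights on a grid in $[-\rho,\rho]$ whose spacing is a large constant. By Gershgorin's theorem, the condition number is as close to $1$ as we wish.

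(b) Let $N=\lceil l^{1/d}\rceil$. It suffices to find an $N\times N$ member of $\mathcal G(1,\rho)$ with condition number at most $Ce^{C\Psi(N)}$.

If $N\le R^2$, use unit weights and spacing $h=\min(1,\rho/N)$. By Poisson summation, the resulting Toeplitz matrix has symbol proportional to
$$\sum_{i\in\mathbb Z}e^{-(\theta+2\pi i)^2/(2h^2)}.$$
This lies between $e^{-\pi^2/(2h^2)}$ and $2$. The bound follows from $h^{-2}\le1+dN^2/R^2\le1+C\Psi(N)$.

If $N>R^2$, use the $N$ Chebyshev nodes of $[-\rho,\rho]$, with $\hat w_i^2=1/N$. The trace is at most $e^{\rho^2}\le e^N$. For $f=\sum_{i<N}\alpha_iT_i(z/\rho)$, discrete orthogonality gives
$$\|\Phi^*f\|^2\ge\tfrac12\sum_i|\alpha_i|^2.$$
The absolute values of the coefficients of $T_i$ sum to at most $3^i$, and $\|(z/\rho)^i\|^2\le(N/\rho^2)^N$ for $i<N$. Hence
$$\|f\|^2\le N(9N/\rho^2)^N\sum_i|\alpha_i|^2.$$
The condition number is therefore at most $2N(9eN/\rho^2)^N\le e^{C\Psi(N)}$.

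(c) This is a flat limit, as in [4]. Let $t_i$ and $\hat w_i^2$ be the $j+1$ nodes and weights of Gauss quadrature for the standard normal law, and put $y_i=\eta t_i$. The matrix is
$$\mathbf A_\eta=\sum_{r\ge0}\frac{\eta^{2r}}{r!}\mathbf u_r\mathbf u_r^T,\qquad\mathbf u_r=(\hat w_it_i^r)_i.$$
The monic Hermite polynomial of degree $r$ has squared norm $r!$. So for $r\le j$, the Gram determinant of $\mathbf u_0,\dots,\mathbf u_r$ is $0!\,1!\cdots r!$.

By Cauchy–Binet, the $(r+1)$th elementary symmetric function of the eigenvalues is $(1+o(1))\eta^{r(r+1)}$ as $\eta\to0$. Hence $\lambda_{r+1}(\mathbf A_\eta)=(1+o(1))\eta^{2r}$. The Kronecker power has eigenvalues $(1+o(1))\eta^{2|\alpha|}$ for $\alpha\in\{0,\dots,j\}^d$. Those with $|\alpha|=j$ occupy positions $k,\dots,l$.

It remains to realize these examples as $\tilde{\mathbf W}$. Given $\mathbf A=(w_iw_{i'}\mathbf K_{ii'})$ with Perron vector $\mathbf v>0$, take $\lceil Jw_iv_i\rceil$ copies of the $i$th point. As $J\to\infty$, each copy has degree $(1+o(1))J\lambda_1v_i/w_i$. On vectors that are constant on copies, $\tilde{\mathbf W}$ therefore converges to $\mathbf A/\lambda_1$. Its remaining eigenvalues are negative. Each construction above leaves room for this limiting error. ∎

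Part (b) shows that the rate in Theorem 2(a) is optimal as a function of $g$ and $R$. It does the same for Theorem 2(b). For fixed $R$ and large $N$, it gives $\lambda_N/\lambda_1\ge N^{-CN^{1/d}}$. Given $1\le g\le N^{1/d}/8$, split $[N/2^d,N]$ into $\Theta(N^{1/d}/g)$ consecutive windows $[k,l]$, each with $l^{1/d}-k^{1/d}=\Theta(g)$. One of these windows must have $\lambda_l/\lambda_k\ge l^{-Cg}$.

The binomial coefficient in the conclusion of Theorem 4 is also best possible. In part (c), take $j>r+q$ and $\mathbf A=\eta^{-2r-1/2}\mathbf A_\eta^{\otimes d}$, whose radius is $R=\Theta(\eta)$. For small $\eta$ we have $\nu(\mathbf A)<H_r$, while $\nu(q!R^{-2q}\mathbf A)\to H_{r+q}$.

## 9 Concluding Remarks

For Gaussian affinities in fixed dimension and at bounded radius, the multiplicative gap assumed in [8] always appears within $O(k^{1-1/d})$ places, and in general no sooner. The result is meant for low dimension. By Theorem 12(a), the term $R^d$ cannot be avoided without further assumptions on the data.

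We have not determined the best index shift for every pair $(k,R)$. For $d\ge2$, it has order $R^d$ at $k=1$. It is $O_d(k^{1-1/d})$ once $k\ge CR^{8d}$, and this order is attained for infinitely many $k$. The optimal dependence on $R$ between these two ranges remains open.
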